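# A Sharp Pointwise Test for an Isolated Global Minimizer of a Constrained Nonconvex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice continuously differentiable program with $p$ equality constraints is considered under McCormick's conditions for locating an isolated local minimizer in a compact convex set. The minimizer is shown to be the unique global one in that set if the Newton corrections to its multiplier, taken with either sign and magnified by $p$, stay in the interior of the multiplier set. For every $p$, no smaller factor suffices. A second test, stated in terms of an arbitrary norm, has the constant $4\sqrt2$ in place of $p$. For $p\ge13$ it applies to programs whose objective cannot be made convex by adding any function of the constraints. Both tests extend to inequality constraints when the multiplier set has the proper signs.

## 1. Introduction

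In [3], McCormick extended the unconstrained results of [2] to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in C_x, \tag{1}$$

where $C_x\subset\mathbb R^n$ is compact and convex and $h$ has $p$ components. His Theorem 1 requires the reduced Hessian of the Lagrangian to be positive definite on a set $C=C_x\times C_\alpha$ of points and multipliers, and a set of Newton iterates to lie in $C$. These conditions involve derivatives at one point at a time, and they yield a local minimizer $x^*$. For global optimality, his Theorem 3 adds three conditions on derivatives averaged along every segment from the unknown $x^*$ to a feasible point.

Two lines of later work are closest to this question. Interval Newton methods [4], and the exclusion regions of Schichl, Markót and Neumaier [9], isolate a solution of the first order conditions. The basic interval Newton test requires a convex enclosure of the Jacobians of those conditions to contain no singular matrix. The other line uses augmented Lagrangians [7], whose local convexity is studied by Rockafellar [8]. Neumaier [5] proves global optimality on a box from convexity of a generalized augmented Lagrangian. When the bounds on the variables have zero multipliers, this function has the form $f+\varphi(h)$, with $\varphi$ to be found.

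In this paper global optimality is obtained from the pointwise quantities already present in Theorem 1 of [3]. Let $\alpha^*$ be the multiplier at $x^*$, and let $F(z)$ be the lower right $p$ by $p$ block of the inverse matrix in the Newton step. It is enough that

$$\alpha^*\pm p\,F(z)h(x)\ \text{ be interior to } C_\alpha\quad\text{for all } z\in C,\ x\in C_x .$$

No averaged matrices are needed, and the factor $p$ is exact.

Section 2 contains preliminary lemmas. This test, and a second one with a constant independent of $p$, are proved in Sections 3 and 4. Section 5 shows that $p$ cannot be reduced. It also gives, for $p\ge13$, programs which pass the second test although neither the basic interval Newton test on $C$ nor any function $\varphi$ succeeds. Examples follow in Section 6.

## 2. Preliminary Lemmas

The interior of a set $C$ is written $C^0$, and $B$ is the closed Euclidean unit ball. The first lemma is McCormick's [3, Lemma 1]. It is stated with the convex hull of $N(z_0)$, which is what the argument yields.

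**Lemma 1.** *Let $a$ be a continuously differentiable map with $a'(z)$ invertible on a compact convex set $C$. Suppose $z_0\in C^0$ and*

$$N(z_0)\equiv\{z_0-a'(z)^{-1}a(z_0)\mid z\in C\}\subseteq C. \tag{2}$$

*Then $a(z^*)=0$ for some $z^*\in\operatorname{conv}N(z_0)$.*

**Proof.** By Peano's theorem, the equation $\dot z=-a'(z)^{-1}a(z_0)$, $z(0)=z_0$, has a noncontinuable solution in $C^0$, defined on some $[0,T)$. For $s<\min(T,1)$,

$$z(s)\in(1-s)z_0+s\operatorname{conv}N(z_0),\qquad a(z(s))=(1-s)a(z_0).$$

If $T<1$, the solution stays in the compact subset $(1-T)z_0+TC$ of $C^0$ and can be continued. Hence $T\ge1$, and any limit point of $z(s)$ as $s\uparrow1$ will serve. ∎

The next lemma uses John's theorem [1]: if a convex body $K\subset\mathbb R^p$ is symmetric about $0$, there is an ellipsoid $\mathcal E$ centered at $0$ with $\mathcal E\subseteq K\subseteq\sqrt p\,\mathcal E$.

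**Lemma 2.** *Let $U\subset\mathbb R^p$ be compact, let $\mathcal F$ be a compact set of symmetric $p$ by $p$ matrices, and put $V=\operatorname{conv}\{\pm Fw\mid F\in\mathcal F,\ w\in U\}$. For every $\varepsilon>0$ there is a symmetric $M$ such that $M-F$ is positive definite for all $F\in\mathcal F$, and $MU\subseteq pV+\varepsilon B$.*

**Proof.** Let $c=1+\max_{\mathcal F}\|F\|_2$. For $\delta>0$ set

$$U_\delta=\operatorname{conv}(U\cup-U)+\delta B,\qquad V_\delta=V+c\delta B.$$

Then $FU_\delta\subseteq V_\delta$ for $F\in\mathcal F$. Choose centered ellipsoids with

$$\mathcal E\subseteq U_\delta\subseteq\sqrt p\,\mathcal E,\qquad V_\delta\subseteq\mathcal E'\subseteq\sqrt p\,V_\delta .$$

Write $\mathcal E=WB$ with $W$ invertible, and $W^T\mathcal E'=QB$ with $Q$ symmetric positive definite.

Since $F\mathcal E\subseteq\mathcal E'$, the matrix $Q^{-1}W^TFW$ has norm at most one. It is similar to the symmetric matrix $Q^{-1/2}W^TFWQ^{-1/2}$, so $W^TFW\preceq Q$. Thus $M_0=W^{-T}QW^{-1}\succeq F$. Also $M_0\mathcal E=\mathcal E'$, whence $M_0U\subseteq\sqrt p\,\mathcal E'\subseteq pV_\delta$. Take $M=M_0+\delta I$ with $\delta$ small. ∎

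The third lemma is a weighted inequality of Gagliardo–Nirenberg type. The device of subdividing so as to balance two terms is Nirenberg's [6].

**Lemma 3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^p$. If $u\in C^2([0,1],\mathbb R^p)$, $u(0)=0$ and $\|u(t)\|\le r$ throughout, then*

$$\int_0^1(1-t)\|u'\|^2dt\le\tfrac12\|u(1)\|^2+4\sqrt2\,r\int_0^1(1-t)\|u''\|\,dt. \tag{3}$$

**Proof.** Assume $r>0$. For a subinterval $J=[t_0,t_1]$ of length $l>0$, put

$$E_J=\int_J(1-t)\|u'\|^2dt,\qquad D_J=\int_J(1-t)\|u''\|dt,\qquad \lambda_J=\frac{(1-t_0)+(1-t_1)}{2l}.$$

Note that $\lambda_J\ge\frac12$, with equality when $t_1=1$, and that $\int_J(1-t)dt=\lambda_Jl^2$. Integration by parts gives

$$u'(t)=\frac{u(t_1)-u(t_0)}{l}+\int_Jk(t,\tau)u''(\tau)\,d\tau .$$

Here $\theta=(\tau-t_0)/l$, and $k=\theta$ for $\tau<t$, $k=\theta-1$ for $\tau>t$. Direct integration shows that

$$\int_J(1-t)k(t,\tau)^2dt=l\theta(1-\theta)(1-\tau)\le\frac{(1-\tau)^2}{2\lambda_J}.$$

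The inequality holds because $1-\tau=(1-\theta)(1-t_0)+\theta(1-t_1)\ge2\lambda_Jl\theta(1-\theta)$. By Minkowski's inequality,

$$\sqrt{E_J}\le\sqrt{\lambda_J}\,\|u(t_1)-u(t_0)\|+\frac{D_J}{\sqrt{2\lambda_J}}. \tag{4}$$

Call $J$ *balanced* if $D_J=2\sqrt2\,r\lambda_J$. For such $J$, (4) gives $E_J\le16r^2\lambda_J=4\sqrt2\,rD_J$. If also $t_0=0$, it gives

$$E_J\le9r^2\lambda_J\le4\sqrt2\,rD_J-\tfrac72r^2. \tag{5}$$

If $D_{[t_0,1]}>\sqrt2\,r$, then by continuity some $[t_0,t_1]$ with $t_1<1$ is balanced, since $\lambda_J\to\infty$ as $t_1\downarrow t_0$. Starting at $0$, remove such intervals in succession. Each has $D_J\ge\sqrt2\,r$, so the process stops at an interval $J=[t_0,1]$ with $D_J\le\sqrt2\,r$. For this last interval put $d=\|u(1)-u(t_0)\|\le2r$. Then (4) gives

$$E_J\le(d/\sqrt2+D_J)^2\le\tfrac12d^2+3\sqrt2\,rD_J .$$

If $t_0=0$, this proves (3). Otherwise add the estimates for all the intervals. The term $\frac12d^2\le2r^2$ is absorbed by (5). ∎

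## 3. The Equality Constrained Problem

Let $f$ and $h$ be twice continuously differentiable near $C_x$. Let $C_\alpha\subset\mathbb R^p$ be compact and convex, and write $C=C_x\times C_\alpha$ and $z=(x,\alpha)$. Define $L(x,\alpha)=f(x)-\alpha^Th(x)$, $H(z)=\nabla^2_{xx}L(x,\alpha)$, and

$$a(z)=\begin{pmatrix}\nabla_xL(x,\alpha)\\-h(x)\end{pmatrix},\qquad a'(z)=\begin{pmatrix}H(z)&-h'(x)^T\\-h'(x)&0\end{pmatrix}.$$

The standing assumptions are:

(i) $h'(x)$ has rank $p$ for all $x\in C_x$;

(ii) $v^TH(z)v>0$ whenever $z\in C$, $h'(x)v=0$ and $v\ne0$;

(iii) $z_0\in C^0$ and (2) holds.

All three are assumed in Theorem 1 of [3]. That theorem also requires a smooth basis of the null space of $h'$. In addition, it takes $C_\alpha$ to be the convex hull of the estimates $(f'(x)h'(x)^\#)^T$, where $h'(x)^\#$ is a right inverse of $h'(x)$, and takes $\alpha_0$ to be the estimate at $x_0$. These further requirements are not needed here.

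By (i) and (ii), $a'(z)$ is invertible. Let $F(z)$ be the lower right $p$ by $p$ block of its inverse. It is symmetric and continuous on $C$, and

$$\min\{v^TH(z)v\mid h'(x)v=w\}=-w^TF(z)w. \tag{6}$$

Indeed, solve $Hd=h'^T\beta$, $h'd=w$. Then $\beta=-Fw$ and $d^THd=-w^TFw$. If $h'v=w$, then $v^THv=d^THd+(v-d)^TH(v-d)$, and the last term is nonnegative by (ii).

**Theorem 1.** *Assume (i)–(iii). There is a $z^*=(x^*,\alpha^*)\in\operatorname{conv}N(z_0)$ with $a(z^*)=0$, and $x^*$ is an isolated local minimizer for (1). Let $X$ be a compact convex set with $x^*\in X\subseteq C_x$, and suppose one of the following holds.*

**(A)** *$\alpha^*\pm p\,F(z)h(x)\in C_\alpha^0$ for all $z\in C$ and $x\in X$.*

**(B)** *For some norm on $\mathbb R^p$ and some $\gamma,r\ge0$,*

$$w^TF(z)w\le\gamma\|w\|^2\quad(z\in C,\ w\in\mathbb R^p),\qquad \|h(x)\|\le r\quad(x\in X),$$

*and $C_\alpha^0$ contains the closed ball of the dual norm with center $\alpha^*$ and radius $4\sqrt2\,\gamma r$.*

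*Then $x^*$ is the unique global minimizer of $f$ on $\{x\in X\mid h(x)=0\}$.*

*Under (A) there is a symmetric $M$, with $\alpha^*-Mh(X)\subseteq C_\alpha$, for which $P(x)=L(x,\alpha^*)+\frac12h(x)^TMh(x)$ has a positive definite Hessian on $X$. For $x\in X$ and $\Delta=x-x^*$,*

$$f(x)-f(x^*)=\big[\alpha^*-\tfrac12Mh(x)\big]^Th(x)+\int_0^1(1-t)\,\Delta^T\nabla^2P(x^*+t\Delta)\Delta\,dt. \tag{7}$$

*Under (B), for $x\in X$,*

$$f(x)-f(x^*)\ge\alpha^{*T}h(x)-\tfrac12\gamma\|h(x)\|^2. \tag{8}$$

**Proof.** Lemma 1 gives $z^*$. As in [3], (i) and (ii) supply the regularity and second order sufficiency conditions for an isolated local minimizer.

Suppose (A). Apply Lemma 2 with $U=h(X)$ and $\mathcal F=F(C)$. The set $\alpha^*+pV$ is a compact subset of $C_\alpha^0$. For small $\varepsilon$ the lemma therefore gives an $M$ with

$$M\succ F(z)\quad(z\in C),\qquad \alpha^*-Mh(x)\in C_\alpha^0\quad(x\in X). \tag{9}$$

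For $x\in X$ put $z=(x,\alpha^*-Mh(x))\in C$. Differentiation gives

$$\nabla^2P(x)=H(z)+h'(x)^TMh'(x).$$

Let $v\ne0$ and $w=h'(x)v$. If $w\neq0$, then $v^T\nabla^2P(x)v\ge w^T(M-F(z))w>0$ by (6). If $w=0$, positivity follows from (ii). Since $P(x^*)=f(x^*)$ and $\nabla P(x^*)=0$, Taylor's formula gives (7). Its right side is positive when $h(x)=0$ and $x\ne x^*$.

Suppose (B). Fix $x\in X$, and put $x(t)=x^*+t\Delta$, $u(t)=h(x(t))$ and $\ell(t)=L(x(t),\alpha^*)$. Then $u(0)=0$, $\ell'(0)=0$, and

$$f(x)-f(x^*)=\alpha^{*T}h(x)+\int_0^1(1-t)\ell''(t)\,dt. \tag{10}$$

Now $\Delta^TH(x(t),\alpha^*+\beta)\Delta=\ell''-\beta^Tu''$. By (6), whenever $\alpha^*+\beta\in C_\alpha$,

$$\ell''\ge\beta^Tu''-u'^TF(x(t),\alpha^*+\beta)\,u'. \tag{11}$$

For some $\varepsilon>0$, every $\beta$ of dual norm at most $4\sqrt2\,\gamma r+\varepsilon$ is admissible. Choosing $\beta$ separately at each $t$ gives

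$$\ell''\ge(4\sqrt2\,\gamma r+\varepsilon)\|u''\|-\gamma\|u'\|^2 .$$

By (10) and Lemma 3,

$$f(x)-f(x^*)\ge\alpha^{*T}h(x)-\tfrac12\gamma\|h(x)\|^2+\varepsilon\int_0^1(1-t)\|u''\|dt .$$

This proves (8). If $h(x)=0$ and $x\ne x^*$, it also gives $f(x)>f(x^*)$ unless $u''\equiv0$. In that case $u\equiv0$, so $\ell''>0$ by (ii), and (10) gives the strict inequality. ∎

The exact value of $\alpha^*$ is not required. By convexity, it suffices to check (A), or (B) with a fixed norm, $\gamma$ and $r$, for the multiplier part of every point of $N(z_0)$. The choice $X=C_x$ settles (1). Taking for $X$ the segments from $x^*$ on which either condition holds gives a star-shaped region of global optimality. This region is a neighborhood of $x^*$ in $C_x$ whenever $\alpha^*\in C_\alpha^0$.

## 4. The Inequality Constrained Problem

Consider next the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_j(x)=0\ \ (j\le k),\quad h_j(x)\ge0\ \ (k<j\le m),\quad x\in X. \tag{12}$$

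Let $h$ consist of the first $p$ constraints, where $k\le p\le m$.

**Theorem 2.** *Assume (i)–(iii), and let $z^*$ and $X$ be as in Theorem 1, with (A) or (B) holding. Suppose $\alpha_j\ge0$ for all $\alpha\in C_\alpha$ and $k<j\le p$, and $h_j(x^*)\ge0$ for $j>p$. Then $x^*$ is the unique global minimizer for (12).*

**Proof.** Let $x\ne x^*$ be feasible. If $h(x)=0$, Theorem 1 applies. Otherwise $\alpha^Th(x)>0$ for every $\alpha\in C_\alpha^0$.

Under (A), $\alpha^*\in C_\alpha^0$, so $\alpha^*-\frac12Mh(x)\in C_\alpha^0$. Both terms on the right of (7) are then positive.

Under (B), choose $\beta$ of dual norm $\frac12\gamma\|h(x)\|$ with $\beta^Th(x)=\frac12\gamma\|h(x)\|^2$. Then $\alpha^*-\beta\in C_\alpha^0$, and the right side of (8) equals $(\alpha^*-\beta)^Th(x)>0$. ∎

## 5. Sharpness of the Factor $p$ and Comparison with Other Tests

A family of programs is constructed first in which the constraint values along a segment, and the matrices $F$ there, can be prescribed.

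Let $u:\mathbb R\to\mathbb R^p$ be $C^\infty$ with $u(0)=0$, and let $G(t)$ be a $C^\infty$ symmetric $p$ by $p$ matrix function. Let $V\subset\mathbb R^p$ be compact and convex with $0\in V^0$, and put $\sigma(w)=\max_{\beta\in V}\beta^Tw$. For $0<\eta<1$ define $\psi$ and $b$ by

$$\psi''=\sigma(u'')-u'^TGu'+\eta,\qquad b'=-Gu',\qquad \psi(0)=\psi'(0)=0,\quad b(0)=0.$$

With $x=(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^p$ and $T>0$, set

$$\begin{gathered}f=\psi(t)+\eta ts+\tfrac12s^2+b(t)^Ty-\tfrac12y^TG(t)y,\qquad h=u(t)+y,\\ C_x=[-\delta,T]\times[-\delta,\delta]^{p+1},\qquad C_\alpha=V,\qquad z_0=0.\end{gathered} \tag{13}$$

**Lemma 4.** *For small $\delta>0$, program (13) satisfies (i)–(iii) with $z^*=0$, and also the further requirements of Theorem 1 of [3]. Moreover, $\max_{z\in C}\|F(z)-G(t)\|_2\to0$ as $\delta\to0$.*

**Proof.** The Jacobian $h'=(u',0,I)$ has rank $p$. Its null space has the smooth basis $(1,0,-u')$, $(0,1,0)$. At a point with $y=0$, for $v=(v_t,v_s,v_y)$ and $w=h'v=v_tu'+v_y$,

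$$v^THv=\big[\sigma(u'')-\alpha^Tu''+\eta\big]v_t^2+2\eta v_tv_s+v_s^2-w^TG(t)w .$$

For $\alpha\in V$ the bracket is at least $\eta>\eta^2$, so the terms in $v_t,v_s$ make up a positive definite form. Thus (ii) holds where $y=0$, and $F=G(t)$ there by (6). Compactness and continuity give (ii) for small $\delta$, and the stated limit. Since $a(0)=0$, we have $N(z_0)=\{0\}$, and (iii) holds.

It remains to choose the right inverses, on which [3] imposes no continuity. For any $\xi\in\mathbb R^p$, the map $w\mapsto(0,\xi^Tw,w)$ is a right inverse of $h'$. It yields the estimate $b(t)-G(t)y+(\eta t+s)\xi$. Where $\eta t+s\ne0$, this can be any vector. Elsewhere $|t|\le\delta/\eta$, so the estimate lies in $V$ for small $\delta$, and at the origin it is zero. The estimates can therefore be made to fill exactly $V$. ∎

**Lemma 5.** *For $0<K<p$ there are $c_1,\dots,c_p>0$ and a $C^\infty$ curve $u:\mathbb R\to\mathbb R^p$, with $u(0)=u(1)=0$ and $|u_i|\le1$ on $[0,1]$, such that*

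$$\int_0^1(1-t)\max_ic_i(u_i')^2dt>K\int_0^1(1-t)\max_ic_i|u_i''|\,dt. \tag{14}$$

**Proof.** The components are added one at a time on successively finer scales. Each new component will increase the left integral and leave the right one unchanged.

Suppose $c_1,\dots,c_k>0$ are given, together with continuous piecewise linear functions

$$u_i(t)=u_i'(0)\,t+\sum_jd_{ij}(t-t_j)_+,\qquad i=1,\dots,k,$$

which vanish at $1$ and are bounded by $1$ in modulus on $[0,1]$. Here the $t_j\in(0,1)$ are distinct, and $\mu_j=\max_ic_i|d_{ij}|>0$. Put

$$E=\int_0^1(1-t)\max_{i\le k}c_i(u_i')^2dt,\qquad D=\sum_j(1-t_j)\mu_j .$$

For $k=1$, take $c_1=1$ and $u_1=1-|2t-1|$. Then $E=D=2$.

To add a component, fix a positive integer $\nu$ and let $c=c_{k+1}>0$ be small. Put $s_j=\mu_j/((2\nu+2)c)$. Let $W_j$ be the closed interval with center $t_j$ and length $2\nu/s_j$, which tends to zero with $c$. Let $u_{k+1}$ vanish outside these intervals. On $W_j$ let it move with slopes $\pm s_j$ from $0$, through $\nu$ alternating extreme values $1,-1,\dots$, and back to $0$.

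The slope jumps in modulus by $s_j$ at each end of $W_j$ and by $2s_j$ at each extremum. Hence, as measures on $W_j$,

$$c\,|u_{k+1}''|=\mu_j\pi_j,$$

where $\pi_j$ is a finitely supported probability measure symmetric about $t_j$.

In each old component, replace $(t-t_j)_+$ by $\int(t-\tau)_+\,d\pi_j(\tau)$. Nothing changes outside the $W_j$. For small $c$, the new value at $t\in W_j$ is the average $\int u_i(t-\tau+t_j)\,d\pi_j(\tau)$ of old values, so the bound $1$ persists. The new second derivative on $W_j$ is $d_{ij}\pi_j$. Since $c_i|d_{ij}|\le\mu_j$ and $\pi_j$ has mean $t_j$, the value of $D$ for the $k+1$ components equals the old value.

The contribution of $W_j$ to the new $E$ is at least

$$(1-t_j)\,c\,s_j^2\,\frac{2\nu}{s_j}=\frac{\nu}{\nu+1}(1-t_j)\mu_j .$$

The contribution from outside the $W_j$ tends to the old $E$ as $c\to0$. Taking $\nu$ large and then $c$ small thus increases $E$ by at least $D-\varepsilon$, for any prescribed $\varepsilon>0$. After $p-1$ steps, $E>KD$.

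Finally, make the same replacement in all $p$ components, now using smooth symmetric densities with small disjoint supports. The right integral in (14) then equals $D$. The left one tends to $E$ by bounded convergence. ∎

**Theorem 3.** *For every $p\ge1$ and $0<K<p$ there is a program (1) which satisfies (i)–(iii), and indeed all the hypotheses of Theorem 1 of [3], such that*

$$\alpha^*\pm K\,F(z)h(x)\in C_\alpha^0\quad\text{for all } z\in C,\ x\in C_x, \tag{15}$$

*but $x^*$ is not a global minimizer. The factor $p$ cannot be reduced in Theorem 2 either.*

**Proof.** Take $K<K'<p$, and let $u$ and the $c_i$ be given by Lemma 5 for $K'$. With $e_i$ the unit vectors, put $V_1=\operatorname{conv}\{\pm c_ie_i\}$ and $V=K'V_1$. Then $\sigma(w)=K'\max_ic_i|w_i|$.

Choose a smooth partition of unity $\{\theta_i\}$ so that, for $G(t)=\sum_i\theta_i(t)c_ie_ie_i^T$, the quantity $u'^TGu'$ is within $\eta$ of $\max_ic_i(u_i')^2$ on $[0,1]$. By (14), for small $\eta$,

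$$\psi(1)=\int_0^1(1-t)\psi''dt<0.$$

Use (13) with $T=1$. The point $(1,0,0)$ is feasible, and its value is $\psi(1)<0=f(x^*)$. Every $G(t)$ maps the cube $[-1,1]^p$ into $V_1$, and $KV_1\subset V^0$. Lemma 4 therefore gives (15) for small $\delta$.

For Theorem 2, replace $f$ by $f+\beta^Th$, and translate $C_\alpha$ and $\alpha_0$ by $\beta$, where $\beta$ has large positive components. This preserves (15) and the values of $f$ where $h=0$. ∎

The proof under (A) constructed a convex augmented Lagrangian. Under (B) there need not be one.

**Theorem 4.** *For every $p\ge13$ there is a program (1) on a box, satisfying (i)–(iii) and (B) with $X=C_x$, such that:*

(a) *$f+\varphi(h)$ is not convex on $C_x$ for any function $\varphi:\mathbb R^p\to\mathbb R$;*

(b) *the convex hull of $\{a'(z)\mid z\in C\}$ contains a singular matrix.*

**Proof.** Choose $T$ and a smooth curve $u$, with $u(0)=0$ and $\|u\|_\infty<1.01$, which traces each of the following arcs on its own subinterval of $(0,T)$ of length two. On each subinterval, $\tau\in[-1,1]$ denotes $t$ minus the midpoint.

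- The arcs $w+\tau e_k$ and $w-\tau e_k$, for every $k\le p$ and every $w$ whose first $k-1$ entries are $\pm1$ and whose other entries vanish.
- The arcs $(1-\tau^2)w$, for every $w\in\{-1,1\}^p$.

Choose $G(t)\in\operatorname{conv}\{e_ke_k^T\}$ smoothly, with $G=e_ke_k^T$ on the arcs $w\pm\tau e_k$. Use (13) with $V=\{\beta\mid\|\beta\|_1\le6\}$ and $\eta=1/20$. For small $\delta$, (B) holds for the maximum norm with $\gamma=r=1.02$, because $4\sqrt2\,(1.02)^2<6$.

Suppose $f+\varphi(h)$ is convex. Its restriction $\psi(t)+\varphi(u(t))$ to $s=0$, $y=0$ then has nonnegative second differences. On an arc of the first kind, $\psi''=\eta-1$, so

$$\varphi(w+e_k)+\varphi(w-e_k)-2\varphi(w)\ge1-\eta .$$

Choosing the better sign for $k=1,\dots,p$ in turn gives a $w\in\{-1,1\}^p$ with $2[\varphi(w)-\varphi(0)]\ge p(1-\eta)\ge12.35$. On the arc $(1-\tau^2)w$, however, $\psi''\le12+\eta$, so $2[\varphi(w)-\varphi(0)]\le12.05$. This contradiction proves (a).

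For (b), take $a'$ at the midpoints of the arcs $\pm\tau e_1$, with $s=0$, $y=0$, $\alpha=0$. The mean of these two matrices has constraint Jacobian $(0,0,I)$ and reduced Hessian

$$\begin{pmatrix}\eta-1&\eta\\ \eta&1\end{pmatrix},$$

which is indefinite. Along the segment from either matrix to the mean, the Jacobian keeps rank $p$, while the reduced Hessian passes continuously from positive definite to indefinite. At some point it is singular, and then so is the full matrix. ∎

The same construction determines exactly when bounds on $F$ and $h$, together with the multiplier set, force global optimality.

**Theorem 5.** *Let $\mathcal F$ be a nonempty bounded open convex set of symmetric matrices, and put $q(w)=\sup_{F\in\mathcal F}w^TFw$. Let $U\subseteq\mathbb R^p$ be open with $0\in U$, and let $V$ and $\sigma$ be as at the start of this section. The following are equivalent.*

(a) *In every program (1) satisfying (i)–(iii) with $F(C)\subseteq\mathcal F$, $h(C_x)\subseteq U$ and $C_\alpha=\alpha^*+V$, the point $x^*$ is a global minimizer.*

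(b) *Every $C^\infty$ curve $u:[0,1]\to U$ with $u(0)=u(1)=0$ satisfies*

$$\int_0^1(1-t)\,[\sigma(u'')-q(u')]\,dt\ge0.$$

**Proof.** If (b) holds, it extends to $C^2$ curves by approximation. Inequality (11), which uses only (i) and (ii), gives $\ell''\ge\sigma(u'')-q(u')$. Then (10) gives (a).

If (b) fails for $u$, extend $u$ smoothly to $\mathbb R$. A partition of unity gives a smooth $G(t)\in\mathcal F$ with $u'^TGu'\ge q(u')-\eta$ on $[0,1]$. For small $\eta$, $\psi(1)<0$. By Lemma 4, program (13) with $T=1$ and small $\delta$ violates (a). ∎

## 6. Discussion and Example

The constant $4\sqrt2$ is not claimed to be best possible. For the Euclidean norm it can be replaced by $1$, since $M=(\gamma+\varepsilon)I$ then satisfies (9). This is the classical quadratic penalty.

When entrywise bounds on an interval inverse are available, as in [3, Section 6], no magnification is needed. Suppose $|F_{ij}(z)|\le\bar F_{ij}$ on $C$ with $\bar F$ symmetric, and $|h_j|\le r_j$ on $X$ with $r_j>0$. Put $\rho_i=\sum_j\bar F_{ij}r_j$. The inequality $2|w_iw_j|\le w_i^2r_j/r_i+w_j^2r_i/r_j$ gives $F(z)\preceq\operatorname{diag}(\rho_i/r_i)$. If the box $\{\alpha\mid|\alpha_i-\alpha_i^*|\le\rho_i\text{ for all }i\}$ lies in $C_\alpha^0$, then $M=\operatorname{diag}(\rho_i/r_i)+\varepsilon I$ satisfies (9) for small $\varepsilon$. The conclusions obtained under (A) follow.

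The averaged conditions of [3, Theorem 3] can fail when (A) holds. Let $f=t^2/2$ and $h=Q(t)y$, where $y\in\mathbb R^2$ and $Q(t)$ is rotation through the angle $t$. Take $C_x=[-7,7]\times[-\delta,\delta]^2$, $C_\alpha=B$ and $z_0=0$. Where $y=0$, the reduced Hessian equals $1$. As $\delta\to0$, $F$ stays bounded and $h\to0$ uniformly, so (i)–(iii) and (A) hold with $X=C_x$ for small $\delta$. Yet the average of $h'$ between $x^*=0$ and the feasible point $(2\pi,0)$ is the zero matrix, whereas [3] requires it to have full rank. It is not claimed, conversely, that the averaged conditions imply (A) or (B).

As a numerical illustration, consider

$$\text{minimize } 10x^2-2x+3y-\tfrac12y^2\quad\text{subject to}\quad h=y-\sin x\ge0,\quad |x|\le10,\quad |y|\le1 .$$

Take $C_\alpha=[0,6]$ and $z_0=(0,0,3)$, so that $a(z_0)=(1,0,0)^T$. The Hessian $H=\operatorname{diag}(20-\alpha\sin x,\,-1)$ is indefinite everywhere. On the null vector $(1,\cos x)$ its value is

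$$\mu=20-\alpha\sin x-\cos^2x\ge13 .$$

The remaining quantities are

$$a'(z)^{-1}a(z_0)=\frac1\mu(1,\ \cos x,\ -\cos x)^T,\qquad F(z)=1+\frac{\cos^2x}{\mu}\le\frac{14}{13}.$$

Thus (i)–(iii) hold, and $|x^*|$, $|y^*|$ and $|\alpha^*-3|$ are at most $1/13$. Since $|h|\le2$ on the rectangle and $p=1$,

$$|\alpha^*\pm Fh-3|\le\frac1{13}+\frac{28}{13}<3 .$$

Condition (A) holds. By Theorem 2, $(x^*,y^*)$ is the unique global minimizer over the feasible part of the whole rectangle.
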